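# Exact Solutions of Symmetric Sigmoidal Networks: A Short Proof of Blum's Theorem

Claude

*Autonomous unpublished manuscript*

We give a one-paragraph proof of Blum's theorem that a symmetric network with two hidden units fits every symmetric target set exactly, and we recover his manifold of solutions. We also show that his second theorem, on local minima for XOR, holds precisely when the two low targets are equal.

## 1 Introduction

Let $\sigma(u)=1/(1+e^{-u})$. Blum (1989) studied the network

$$y_1=\sigma(w_1x_1+w_2x_2-L_1),\qquad y_2=\sigma(w_2x_1+w_1x_2-L_1),\qquad z=\sigma(wy_1+wy_2-L)$$

with parameters $v=(w,w_1,w_2,L,L_1)\in\mathbb R^5$. Write $z_1,\dots,z_4$ for its outputs at $(0,0),(0,1),(1,0),(1,1)$. Given targets $t_i\in(0,1)$, the error is $E(v)=\frac12\sum_i(z_i-t_i)^2$. Since $z_2=z_3$, an exact fit requires $t_2=t_3$. Targets with this property form a *symmetric target set* (STS).

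Blum's main theorem says that every STS can be fitted exactly. His proof, the only earlier one known to us, reduces the problem to a quadratic equation in $e^{w_1}$. It controls the discriminant through a polynomial inequality of degree six and checks eight side conditions across four types of target. These types and their complements leave out some target sets, such as $t_1<t_2<t_4$.

In Section 2 we instead move along a line in weight space on which two outputs stay correct, and apply the intermediate value theorem to the third. This treats every STS at once. Combining saturation of hidden units with continuity is a familiar device in interpolation; see Sontag (1991), where the weights are not subject to symmetry constraints.

Blum also asserted that $E$ has a manifold of nonabsolute local minima whenever the STS approximates XOR, meaning $t_2>t_1$ and $t_2>t_4$. Sprinkhuizen-Kuyper and Boers (1994) showed that the points he proposed are saddles. In Section 3 we show that the assertion itself is false in that generality, and prove it in every case where it is true. Section 2 does not depend on this.

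## 2 Exact Solutions for Symmetric Targets

Put $g(u)=2w\sigma(u)-L$. Then $z_i=\sigma(n_i)$, where

$$n_1=g(-L_1),\qquad n_2=n_3=\frac{g(w_1-L_1)+g(w_2-L_1)}2,\qquad n_4=g(w_1+w_2-L_1). \tag{2.1}$$

**Theorem 1** (Blum). *For every STS there is a $v$ with $E(v)=0$.*

**Proof.** Choose $a_i$ with $\sigma(a_i)=t_i$. Let $a=(a_1+a_4)/2$ and $c=2a_2-a$, so that $a_2$ is the midpoint of $a$ and $c$. Take

$$w>\max(|a_1-c|,\,|a_4-c|),\qquad L=w-c. \tag{2.2}$$

The continuous function $g$ has limits $c\pm w$ at $\pm\infty$, so there are $p,q$ with $g(p)=a_1$ and $g(q)=a_4$. For $s\ge0$ set

$$L_1=-p,\qquad w_1=q-p+s,\qquad w_2=-s. \tag{2.3}$$

By equation 2.1, $n_1=a_1$ and $n_4=a_4$ for every $s$, while

$$n_2=\frac{g(q+s)+g(p-s)}2 .$$

This continuous function of $s$ equals $a$ at $s=0$ and tends to $c$ as $s\to\infty$. It therefore takes the midpoint value $a_2$ at some finite $s$ (at $s=0$ if $a=c$). There $z_i=t_i$ for all $i$. ∎

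The proof uses only that $\sigma$ is continuous with limits $0$ and $1$. So the theorem holds for every such activation, whether or not it is monotone or differentiable.

For the logistic $\sigma$, the same construction gives the manifold of solutions in closed form. For any $v$ write

$$c=w-L,\qquad k=\frac{w_1+w_2}2,\qquad d=\frac{w_1-w_2}2,\qquad m=k-L_1 .$$

Since $g(u)=c+w\tanh(u/2)$, the hyperbolic addition formulas give

$$n_2=\frac{g(m+d)+g(m-d)}2=c+\frac{w\sinh m}{\cosh m+\cosh d}. \tag{2.4}$$

**Corollary.** *For every STS, the exact solutions contain a two-dimensional real-analytic manifold.*

**Proof.** Let $(w,c)$ vary subject to 2.2. Then

$$p=\sigma^{-1}\!\left(\frac{a_1+L}{2w}\right),\qquad q=\sigma^{-1}\!\left(\frac{a_4+L}{2w}\right)$$

are analytic in $(w,L)$. On the line 2.3 we have $k=(q-p)/2$, $m=(p+q)/2$ and $d=k+s$.

If $a_2=a$, take $s=0$. Otherwise restrict $c$ to the open half-line on which $a_2$ lies strictly between $a$ and $c$. The intermediate value argument still gives a solution, and by equation 2.4 the condition $n_2=a_2$ is equivalent to

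$$\cosh d=\frac{w\sinh m}{a_2-c}-\cosh m. \tag{2.5}$$

The choice $d=k$ gives $n_2=a$, and $0<|a_2-c|<|a-c|$. Hence the solution has $\cosh d>\cosh k\ge1$, and the positive root $d$ of equation 2.5 is analytic in $(w,L)$.

In both cases, $(w_1,w_2,L_1)=(k+d,k-d,-p)$ is an analytic function on a nonempty open subset of the $(w,L)$ plane. Its graph is the required manifold. ∎

The relation $w=(a_1+L)/[2\sigma(-L_1)]$ converts these coordinates to Blum's parameters $(L,L_1)$. In the examples below, the low and high targets are $\sigma(-b)$ and $\sigma(b)$ with $b>0$. Taking $b=\ln99$ gives $0.01$ and $0.99$.

**Example 1.** For XOR, $(a_1,a_2,a_4)=(-b,b,-b)$ and $c=3b$. The choice $w=8b$ leads to

$$L=5b,\qquad L_1=\ln3,\qquad w_1=-w_2=\operatorname{arcosh}(11/3).$$

The sums $y_1+y_2$ are $1/2,\ 3/4,\ 1/2$, so $(n_1,n_2,n_4)=(-b,b,-b)$.

**Example 2.** For AND, $(a_1,a_2,a_4)=(-b,-b,b)$ and $c=-2b$. The choice $w=5b$ leads to

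$$L=7b,\qquad L_1=\ln(2/3),\qquad w_{1,2}=\ln(6\pm10/\sqrt3).$$

The sums $y_1+y_2$ are $6/5,\ 6/5,\ 8/5$, so $(n_1,n_2,n_4)=(-b,-b,b)$.

## 3 Local Minima with Positive Error

By Theorem 1, a local minimum is nonabsolute exactly when $E>0$ there. Without the symmetry constraints, the standard XOR problem has no such minima at finite weights (Hamey 1998; Sprinkhuizen-Kuyper and Boers 1998). The necessity argument below is in the spirit of those analyses. The minima we construct have two identical hidden units, a source of stationary points studied in general by Fukumizu and Amari (2000).

**Theorem 2.** *For an STS, $E$ has a nonabsolute local minimum in $\mathbb R^5$ if and only if $t_1=t_4\ne t_2$. In that case it has a two-dimensional manifold of them, on which $E=(t_2-t_1)^2/2$.*

**Proof.** *Sufficiency.* Negating $w$ and $L$ replaces $z$ by $1-z$, so we may assume $t_1=t_4<t_2$. Let $\tau=(t_1+t_2)/2$, $\delta=(t_2-t_1)/2$, $\beta=\sigma^{-1}(\tau)$ and $f(x)=\frac12(\sigma(x)-t_1)^2$. Then

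$$f''(\beta)=\tau(1-\tau)\,[(1-\tau)t_2-\delta\tau]>0,$$

because $1-\tau>\delta$ and $t_2>\tau$. For $w,\mu>0$ consider

$$v^*=(w,\ 0,\ 0,\ 2w\sigma(\mu)-\beta,\ -\mu).$$

At $v^*$ we have $k=d=0$, $m=\mu$ and all $z_i=\tau$. Also

$$(f\circ g)''(\mu)=4w^2\sigma'(\mu)^2f''(\beta)+2w\sigma''(\mu)f'(\beta).$$

For each $\mu$ this is positive when $w$ is large. The points $v^*$ at which it is positive therefore form a nonempty two-dimensional manifold. Fix one of them.

By continuity there is an open interval $I\subset(0,\infty)$ about $\mu$ such that, for all $v$ near $v^*$, the function $f\circ g$ is convex on $I$, the points $m\pm k$ and $m\pm d$ lie in $I$, and $Z=\sigma(g(m))$ is less than $t_2$. As $g$ is concave on $(0,\infty)$, we also have $z_2\le Z$. Hence

$$\begin{aligned}
E(v)&=f(g(m-k))+f(g(m+k))+(t_2-z_2)^2\\
&\ge (Z-t_1)^2+(t_2-Z)^2\ \ge\ \tfrac12(t_2-t_1)^2=E(v^*).
\end{aligned}$$

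*Necessity.* Let $v$ be a local minimum with $E(v)>0$. We shall twice use the fact that any sufficiently close point with the same error is also a local minimum.

Let $\rho_i$ be the value of $(z_i-t_i)z_i(1-z_i)$ at $v$. These constants are not all zero. With $p=-L_1$, define

$$\Phi(p,w_1,w_2)=\rho_1\sigma(p)+\rho_2\sigma(p+w_1)+\rho_2\sigma(p+w_2)+\rho_4\sigma(p+w_1+w_2).$$

At $v$ we have $\partial E/\partial w=2\Phi$, and the gradient of $E$ in $(p,w_1,w_2)$ is $2w\nabla\Phi$. If $w\ne0$, it follows that $\Phi=0$ and $\nabla\Phi=0$. If $w=0$, small changes of $(p,w_1,w_2)$ preserve all outputs and so give further local minima. Then $\Phi$ vanishes on a neighborhood, and the same conclusion holds.

With $q=p+w_1+w_2$, the equation $\nabla\Phi=0$ says that

$$\rho_1\sigma'(p)=\rho_4\sigma'(q)=-\rho_2\sigma'(p+w_1)=-\rho_2\sigma'(p+w_2). \tag{3.1}$$

The common value $\lambda$ is nonzero because $\sigma'>0$. Using $\sigma(u)/\sigma'(u)=1+e^u$, we find

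$$0=\Phi=\lambda e^p(1-e^{w_1})(1-e^{w_2}).$$

Thus $w_1w_2=0$ at every nonabsolute local minimum.

Next, $m\ne0$. Otherwise, by equations 2.1 and 2.4, changing $d$ with $w,L,k,m$ fixed would preserve all outputs. This would give nearby nonabsolute local minima with $w_1w_2=k^2-d^2\ne0$.

By symmetry we may assume $w_2=0$. The last equality in 3.1 then reads $\sigma'(q)=\sigma'(p)$, so $q=\pm p$. Since $p+q=2m\ne0$, we get $q=p$, that is, $w_1=0$. All outputs now have a common value $z$, and equation 3.1 gives

$$z-t_1=z-t_4=t_2-z\ne0 .$$

Hence $t_1=t_4\ne t_2$. ∎

Blum's second theorem therefore fails for XOR targets with $t_1\ne t_4$. For $t_1=t_4$ its conclusion holds, but not on his line $w_1=w_2=L_1=0$, where $m=0$. For the targets $0.01$ and $0.99$, the construction above gives the nonabsolute local minimum $v=(4,0,0,6,-\ln3)$.
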